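# Data Length versus Control Cost for Unknown Unstable Linear Time-Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust data-driven predictive control can stabilize a linear system from data that are too short to identify it. This paper determines what the missing samples cost. We consider noise-free state measurements of a system with $n$ states and $m$ inputs whose matrices have independent $\mathcal N(0,\rho^2/n)$ entries, with $\rho\ge40$. An experiment collects $n+r$ samples, $0\le r\le\min(m,n)$, before a random initial state is revealed. The following statements hold with high probability when $n$ and $n/r$ are large. Under the best experiment, the scheme of Hu and Liu has quadratic cost $\rho^{\Theta(n/r)}$, and it is infeasible for $r=0$. The best cost over all experiments and all causal controllers, including nonlinear, randomized and adaptive ones, is $\rho^{\Theta(\ell)}$, where $\ell$ has the order of $\min(n/r,\sqrt n)+n/m$. This order is attained by appending at most $\lceil\sqrt n\rceil$ online samples to the data of the same scheme. For $m=2n$, the same trade-off holds in the worst case over a class of systems that can all be steered to zero in one step, at bounded cost, when the model is known.

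## 1. Introduction

Data-driven control replaces a model by measured trajectories. Persistently exciting data determine the whole behavior of a controllable linear time-invariant (LTI) system [16]. If the state is measured without noise, $n+m$ well-chosen samples identify such a system with $n$ states and $m$ inputs [14].

Stabilization can need fewer samples, because one feedback gain may stabilize all systems that explain the data [15]. Hu and Liu [7] build a predictive controller on this observation. At each step, their scheme minimizes a cost bound that is valid for all such systems. In their case study, it performs about as well as a behavioral scheme that uses a much longer record. This raises two questions. How much performance is lost when data collection stops early? How much of that loss could a better controller avoid?

Existing lower bounds do not answer these questions. The closest is due to Chen and Hazan [3], who show that a controller with no offline data must pay $2^{\Omega(n)}$ on a Gaussian system with $B=I$. Their instance is identified by $n$ samples, whereas the scheme of [7] cannot start with fewer than $n$. The bounds in [5, 13] are statistical and rely on noise. Peregudin and Dinh [10] relate the length of an experiment to its noise tolerance, rather than to the control cost. Finally, a fixed plant with many unstable modes per input is known to need large inputs [1, 11]. That obstruction disappears for the well-actuated plants covered below.

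This paper answers both questions for records of length $n+r$, $0\le r\le\min(m,n)$. The state is measured without noise, the plant is Gaussian with gain $\rho\ge40$, and the initial state is unknown during the experiment. The results hold with the probabilities given in the theorems.

1. For every experiment, the scheme of [7] costs at least $\rho^{-2}(\rho/2)^{2n/r}$. A single-trajectory experiment achieves $(C\rho)^{2\lceil n/r\rceil}$, where $C$ is an absolute constant.
2. Every causal controller, after every experiment, costs at least $\rho^{\Omega(\min(n/r,\sqrt n))}$. This is the main result. It allows the controller to keep learning, with probing signals of any size.
3. If $r<\sqrt n\le m$, appending online samples to the data lowers the exponent of the scheme from order $n/r$ to order $\sqrt n$. By the second result, no method improves this order.

The conditioning of Gaussian matrices on adaptive queries follows [2, 3]. The main proof also borrows volume counting from data-rate theorems [9] and exponential-quadratic functions from risk-sensitive control [8]. Its new ingredient is a backward recursion in which learning online acts through polynomials in a single data matrix.

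Section 2 recalls the scheme and some preliminaries, and Section 3 poses the problem. Section 4 treats fixed data. Section 5 proves the lower bound for adaptive controllers, and Section 6 gives the matching scheme. Section 7 illustrates the exponents, and Section 8 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, $M^\dagger$ is the pseudo-inverse, $\sigma_i(M)$ is the $i$th largest singular value, and $\mathbf e_i$ is a coordinate vector. A random matrix or vector is *standard* if its entries are independent $\mathcal N(0,1/n)$, where $n$ is always the state dimension. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Logarithms are natural, and $n/0=\infty$.

## 2. Problem Formulation

Consider the system and cost
$$x(k+1)=Ax(k)+Bu(k),\qquad J=\sum_{k=0}^\infty\|z(k)\|^2,\qquad z(k)=\begin{bmatrix}x(k)\\u(k)\end{bmatrix},\tag{1}$$
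with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. A *sample* is a vector $z\in\mathbb R^{n+m}$ together with the response $[A\ B]z$. Given a set of samples, let $\mathcal V$ be the span of their vectors $z$. Let $\Sigma$ be the set of pairs $(A',B')$ such that $[A'\ B']$ agrees with $[A\ B]$ on $\mathcal V$.

Take the output equal to the state and identity weights. As shown in the proof of [7, Theorem 1], the linear matrix inequalities of that theorem then express the problem
$$\begin{aligned}\min_{P>0,\,F}\ \ &x(k)^\top Px(k)\\ \text{s.t.}\ \ &(A'+B'F)^\top P(A'+B'F)-P+I+F^\top F<0\quad\forall (A',B')\in\Sigma.\end{aligned}\tag{2}$$
The *fixed-data scheme* solves (2) at every step and applies $u(k)=Fx(k)$. The infimum need not be attained. We therefore accept any feasible point whose value is at most twice the infimum and at most the value of the previously accepted point at the current state. If (2) is infeasible, we set $J=\infty$.

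Two lemmas on Gaussian matrices will be used. The first follows by induction from rotation invariance; see [2, 3] for this argument.

**Lemma 1.** *Let $Z$ be standard and independent of a random element $\omega$. Let $v_1,\dots,v_q$ be orthonormal, with each $v_i$ a measurable function of $\omega,Zv_1,\dots,Zv_{i-1}$. Then $[Zv_1,\dots,Zv_q]$ is standard and independent of $\omega$.*

**Lemma 2.** *Let $G\in\mathbb R^{p\times q}$, $p\le q$, and $\xi\in\mathbb R^n$ be standard.*

*(i) For $t\geq0$, each of the events $\|G\|>(\sqrt q+\sqrt p)/\sqrt n+t$ and $\sigma_p(G)<(\sqrt q-\sqrt p)/\sqrt n-t$ has probability at most $e^{-nt^2/2}$.*

*(ii) If $P\ge0$ is nonzero, then $\Pr[\xi^\top P\xi\le\delta\operatorname{tr}(P)/n]\le2\delta^{1/4}$ for all $\delta>0$.*

*(iii) If $p=n$, then with probability at least $1-Ce^{-cn}$,*
$$\det(GG^\top)\ge e^{-1.2n},\qquad\det\big(I+(GG^\top)^{-1}\big)\le e^{2n}.$$

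**Proof.** Part (i) is [4, Theorem II.13].

For (ii), $n\xi^\top P\xi/\operatorname{tr}P$ is a convex combination of $\chi_1^2$ variables. By convexity, its moment of order $-1/4$ is at most $\mathbb E(\chi_1^2)^{-1/4}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$. Markov's inequality gives the claim.

For (iii), deleting columns decreases $GG^\top$, so assume $q=n$. Then $\det(GG^\top)$ is distributed as $(n!/n^n)\prod_{i=1}^n(\chi_i^2/i)$, with independent factors. We have $n!/n^n\ge e^{-n}$ and $\mathbb E(i/\chi_i^2)=i/(i-2)$ for $i\ge3$. Using the moment bound above for $i=1,2$ gives
$$\mathbb E\det(GG^\top)^{-1/4}\le4\sqrt n\,e^{n/4}.$$
Markov's inequality proves the first estimate. Expanding in minors gives
$$\mathbb E\det(I+GG^\top)=\sum_k\binom nk^2\frac{k!}{n^k}\le2^n.$$
Hence $\det(I+GG^\top)\le e^{0.8n}$ except with probability $e^{-n/10}$. Dividing by $\det(GG^\top)$ proves the second estimate. ∎

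## 3. The Data Length–Cost Problem

The lower bounds apply to the following class of methods.

**Assumption 1.** A *strategy* consists of an experiment and a controller, which share a random seed. The experiment collects $T=n+r$ samples, where $0\le r\le\min(m,n)$. Each sampled vector is an arbitrary measurable function of the seed and the earlier responses. The state $x(0)$ is then revealed. Each input $u(k)$ is an arbitrary measurable function of the seed, the samples and $x(0),\dots,x(k)$.

In particular, the experiment is free of charge and may reset the state. The upper bounds will use only one trajectory.

**Assumption 2.** $[A\ B]=\rho Z$ with $\rho\ge1$. The matrix $Z$ and the state $x(0)$ are standard, and $Z$, $x(0)$ and the seed are independent.

The answer will be expressed through
$$\ell=\min\big\{\,s-r+\lceil n/s\rceil\ :\ s\in\mathbb Z,\ \max(1,r)\le s\le\min(m,n)\big\}.\tag{3}$$
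With $\lambda=\min(n/r,\sqrt n)$, we have
$$\max(\lambda,n/m)\le\ell\le2\max(\lambda,n/m)+2.\tag{4}$$
The lower bound holds because $s\le m$ and because $s+n/s$ is at least $2\sqrt n$ and increases for $s\ge\sqrt n$. For the upper bound, take $s=\min(m,\max(r,\lceil\sqrt n\rceil))$.

We represent an experiment as follows. Apply Gram–Schmidt to the sampled vectors in order. Whenever a vector adds no new direction, insert an arbitrary new unit direction by a measurable rule. This gives $V\in\mathbb R^{(n+m)\times T}$ with orthonormal columns and $\mathcal V\subseteq\operatorname{im}V$. Define
$$G=ZV,\qquad X_0=[I_n\ \ 0]\,V.\tag{5}$$
By Lemma 1, $G$ is standard. Also $\|X_0\|\le1$. The seed and $G$ determine $V$ and all the samples, and they are independent of $x(0)$.

## 4. Predictive Control Using Fixed Data

For a subspace $\mathcal V$, let $W_{\mathcal V}(x)$ be the infimum of $J$ over trajectories of (1) that start at $x$ and satisfy $z(k)\in\mathcal V$ for all $k$. The states at which it is finite form a subspace. The next lemma is a cost version of an observation in [15].

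**Lemma 3.** *Problem (2) is feasible if and only if $W_{\mathcal V}$ is finite everywhere. In that case $W_{\mathcal V}(x)=x^\top P_*x$ for some $P_*\ge I$, and the fixed-data scheme satisfies*
$$W_{\mathcal V}(x(0))\le J\le2W_{\mathcal V}(x(0)).$$

**Proof.** Let $(P,F)$ be feasible, and suppose $(x,Fx)\notin\mathcal V$ for some $x$. Adding to $[A\ B]$ a matrix that vanishes on $\mathcal V$ makes $(A'+B'F)x$ arbitrarily large within $\Sigma$, which contradicts (2). Thus every feasible gain keeps $z(k)$ in $\mathcal V$. This gives $J\ge W_{\mathcal V}(x(0))$. Summing the constraint of (2) along a trajectory gives $W_{\mathcal V}(x)\le x^\top Px$.

Conversely, let $W_{\mathcal V}$ be finite everywhere. Then $\mathcal V=\{(x,F_0x+E_0v)\}$ for some $F_0$ and an injective $E_0$, and the stage cost is positive definite in $(x,v)$. Linear-quadratic theory gives $P_*$ and an optimal gain $F$ whose graph lies in $\mathcal V$. All systems in $\Sigma$ have the same closed loop under $F$. Hence $((1+t)P_*,F)$ is feasible for every $t>0$, and the infimum in (2) is $W_{\mathcal V}(x(k))$.

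The accepted value of (2) decreases by at least $\|z(k)\|^2$ from step $k$ to step $k+1$. Therefore $J\le2W_{\mathcal V}(x(0))$. ∎

The scheme thus controls a system with only $\dim\mathcal V-n$ effective inputs. The following inequality holds for every plant and every data set. It is a data version of the classical bound on stabilization energy by the product of the unstable poles; see, e.g., [1].

**Theorem 1.** *Let $V$ have $n+r$ orthonormal columns, and let $\bar G=[A\ B]V$. Suppose that $W_{\operatorname{im}V}(x)=x^\top P_*x$ is finite everywhere. If $r=0$, then $\det(\bar G\bar G^\top)<1$. If $r\ge1$, then*
$$\|\bar G\|^2\operatorname{tr}P_*\ge r\big(\det(\bar G\bar G^\top)^{1/r}-1\big).\tag{6}$$

**Proof.** Rotate the columns of $V$ so that $[I_n\ 0]V=[X_1\ 0]$, where $X_1$ is invertible and $\|X_1\|\le1$. Let $H=I+\bar G^\top P_*\bar G$, and let $H_{22}$ be its last $r\times r$ diagonal block. The Bellman equation says that the Schur complement of $H_{22}$ in $H$ equals $X_1^\top P_*X_1$. Hence
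$$\det H\le\det H_{22}\det P_*.$$
On the other hand,
$$\det H=\det\big(I+P_*^{1/2}\bar G\bar G^\top P_*^{1/2}\big)>\det P_*\det(\bar G\bar G^\top).$$
Thus $\det(\bar G\bar G^\top)<\det H_{22}$, where $\det H_{22}=1$ if $r=0$. For $r\ge1$, the arithmetic–geometric mean inequality gives $\det H_{22}\le(1+\|\bar G\|^2\operatorname{tr}P_*/r)^r$. ∎

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold with $\rho\ge2$, and consider any experiment. If $r=0$, then (2) is infeasible with probability at least $1-Ce^{-cn}$. If $r\ge1$, then with probability at least $1-Ce^{-cn/r}$ the fixed-data scheme satisfies*
$$J\ge W_{\mathcal V}(x(0))\ge\rho^{-2}(\rho/2)^{2n/r}.\tag{7}$$

**Proof.** Use $V$ from (5), so that $W_{\mathcal V}\ge W_{\operatorname{im}V}$ and $\bar G=\rho G$. If $W_{\operatorname{im}V}$ is not finite everywhere, then (2) is infeasible and $W_{\mathcal V}(x(0))=\infty$ almost surely. So assume that it is finite.

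Since $4e^{-1.2}>1.2$ and $T\le2n$, Lemma 2 gives, with probability at least $1-Ce^{-cn}$,
$$\|\bar G\|\le4\rho,\qquad\det(\bar G\bar G^\top)\ge1.2^n(\rho/2)^{2n}.$$
For $r=0$, this contradicts Theorem 1. For $r\ge1$, put $t=n/r$. Since $y-1\ge y/6$ for $y\ge1.2$, inequality (6) gives
$$\frac{\operatorname{tr}P_*}{n}\ge\frac{1.2^t}{96t}\,\rho^{-2}(\rho/2)^{2t}.$$
The state $x(0)$ is independent of $P_*$. Lemma 2(ii) with $\delta=96t\cdot1.2^{-t}$ completes the proof. ∎

**Remark 1.** The constrained state-feedback scheme of [7] adds inequalities to (2). Its gains also keep $z(k)$ in $\mathcal V$, so Corollary 1 applies to it as well.

## 5. Adaptive Control Using Offline and Online Data

After $L$ online steps, an adaptive controller has seen a subspace of dimension at most $n+r+L$. Theorem 1 does not bound its cost, because this subspace depends on $x(0)$. The dependence matters. If $m=n$, the $n+1$ samples that reveal $B$ and $Ax(0)$ suffice to steer $x(0)$ to zero in one step. A lower bound must therefore use the order in which information arrives.

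We first give a determinant inequality for commuting matrices.

**Lemma 4.** *Let $M,\Pi\in\mathbb R^{n\times n}$ commute, and let $R=I+\Pi\Pi^\top$. Let $O$ and $O_+$ have orthonormal rows, with $\ker O_+\subseteq\ker O$ and $M\ker O_+\subseteq\ker O$. Put $\bar M=OMO_+^\top$. If $S\ge O_+RO_+^\top$, then*
$$\det(\bar MS\bar M^\top+ORO^\top)\le\det(I+M^\top M)^2\det S.$$

**Proof.** Put $H=[I\ \ \Pi]$, $R_0=ORO^\top$ and $R_+=O_+RO_+^\top$. The matrices $U_0=R_0^{-1/2}OH$ and $U_+=R_+^{-1/2}O_+H$ have orthonormal rows. Since $\bar MO_+=OM$ and $MH=H\operatorname{diag}(M,M)$,
$$Y:=R_0^{-1/2}\bar MR_+^{1/2}=U_0\operatorname{diag}(M,M)\,U_+^\top.$$
The singular values of $Y$ are thus bounded by those of $\operatorname{diag}(M,M)$. Hence $\det(I+Y^\top Y)\le\det(I+M^\top M)^2$.

Let $\hat S=R_+^{-1/2}SR_+^{-1/2}\ge I$. The determinant to be bounded equals
$$\det R_0\,\det\hat S\,\det(\hat S^{-1}+Y^\top Y)\le\frac{\det R_0}{\det R_+}\,\det S\,\det(I+Y^\top Y).$$
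Since $\ker O_+\subseteq\ker O$, the matrix $R_0$ is a compression of $R_+\ge I$. Eigenvalue interlacing gives $\det R_0\le\det R_+$. ∎

The main lower bound is the following.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $L$ be an integer with $1\le L\le n$ and $rL<n$. For every strategy, with probability at least $1-Ce^{-cn}$,*
$$\log\max_{0\le k\le L}\|z(k)\|>L\log\rho-\frac{3n(L+1)+L^3\log(11\rho)}{n-rL}.\tag{8}$$

**Proof.** Define $\varepsilon\in(0,1)$ by
$$\varepsilon^{\,n-rL}=e^{-3n(L+1)}(11\rho)^{-L^3}.\tag{9}$$
Throughout the proof, replace $z(k)$ by $\rho^{-k}z(k)$. Then $x(k+1)=Zz(k)$, and (8) fails exactly when
$$\|z(k)\|\le\varepsilon\rho^{L-k},\qquad k=0,\dots,L.\tag{10}$$

*Step 1: Coordinates.* We may assume $n+m\ge T+L$, by appending independent Gaussian columns to $B$ that the strategy never uses. Continue the Gram–Schmidt process of Section 3 with $z(0),\dots,z(L-1)$. This gives further orthonormal vectors $v_0,\dots,v_{L-1}$ and expansions
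$$z(k)=Va_k+\sum_{j\le k}b_{kj}v_j.$$
Put $\xi_j=Zv_j$ and $h_j=[I_n\ 0]v_j$. Then $\|[h_0,\dots,h_{L-1}]\|\le1$, and
$$x(k)=X_0a_k+\sum_{j\le k}b_{kj}h_j,\qquad x(k+1)=Ga_k+\sum_{j\le k}b_{kj}\xi_j.\tag{11}$$

Let $\mathcal F_{-1}$ be generated by the seed and $G$. For $k\geq0$, let $\mathcal F_k$ be generated by $\mathcal F_{-1}$, $x(0)$ and $\xi_0,\dots,\xi_{k-1}$. The quantities $x(k)$, $a_k$, $b_{kj}$ and $h_k$ are $\mathcal F_k$-measurable. By Lemma 1, $\xi_k$ is standard and independent of $\mathcal F_k$.

Define
$$M=X_0G^\dagger,\qquad D=X_0-MG,\qquad\mu=\det(I+M^\top M).$$
Almost surely $G$ has rank $n$. Hence $D=X_0(I-G^\dagger G)$ has rank at most $r$, and $M^\top M\le(GG^\top)^{-1}$. By Lemma 2, with probability at least $1-Ce^{-cn}$,
$$\mu\le e^{2n},\qquad\|[\xi_0,\dots,\xi_{L-1}]\|\le4.\tag{12}$$

*Step 2: Discretization.* Under (10), the vector $b_k=(b_{k0},\dots,b_{kk})$ lies in the ball of radius $\varepsilon\rho^{L-k}$ in $\mathbb R^{k+1}$. This ball has an $(\varepsilon/5)$-net with at most $(11\rho^{L-k})^{k+1}$ points. Since
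$$\sum_{k<L}(k+1)(L-k)=\binom{L+2}3\le L^3,$$
there are at most $(11\rho)^{L^3}$ arrays $\bar b=(\bar b_0,\dots,\bar b_{L-1})$ of net points.

Fix one such deterministic array. Let $\mathcal E$ be the event that (10) and (12) hold and that $\|b_k-\bar b_k\|\le\varepsilon/5$ for all $k<L$. We claim that
$$\Pr[\mathcal E]\le e^{2n+3nL}\varepsilon^{\,n-rL}.\tag{13}$$
By (9), the sum of (13) over all arrays is at most $e^{-n}$. So the claim proves the theorem.

*Step 3: A backward recursion.* Put $\bar x(0)=x(0)$, and define
$$\bar x(k+1)=Ga_k+\sum_{j\le k}\bar b_{kj}\xi_j,\qquad\delta_k=\bar x(k)-x(k)+\sum_{j\le k}(b_{kj}-\bar b_{kj})h_j.$$
The error $\delta_k$ is $\mathcal F_k$-measurable. On $\mathcal E$ we have $\|\bar x(k)-x(k)\|\le4\varepsilon/5$, and therefore
$$\|\delta_k\|\le\varepsilon\quad(k<L),\qquad\|\bar x(L)\|\le2\varepsilon.\tag{14}$$
With $w_j=h_j-M\xi_j$, equation (11) gives
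$$\bar x(k)-M\bar x(k+1)=Da_k+\sum_{j\le k}\bar b_{kj}w_j+\delta_k.\tag{15}$$

Define the matrix polynomials and shifted states
$$\Pi_{kj}=\sum_{t=k}^{L-1}\bar b_{tj}M^{t-k}\quad(j\le k),\qquad\Pi_k=\Pi_{kk},\qquad\psi_k=\bar x(k)-\sum_{j<k}\Pi_{kj}w_j.$$
Then $\psi_k$ is $\mathcal F_k$-measurable, $\psi_0=x(0)$ and $\psi_L=\bar x(L)$. Since $\Pi_{kj}=\bar b_{kj}I+M\Pi_{k+1,j}$, equation (15) becomes
$$\psi_k-M\psi_{k+1}=Da_k+\Pi_kw_k+\delta_k.$$
The coefficient of $\xi_k$ in $\psi_{k+1}$ is $\bar b_{kk}I+\Pi_{k+1,k}M=\Pi_k$, and $\Pi_k$ commutes with $M$. Consequently, for an $\mathcal F_k$-measurable vector $q_k$,
$$\psi_{k+1}=q_k+\Pi_k\xi_k,\qquad\psi_k=Mq_k+\Pi_kh_k+Da_k+\delta_k.\tag{16}$$
Thus the matrix $\Pi_k$ through which the controller acts also multiplies a new Gaussian vector that the controller has not yet seen.

*Step 4: Removing the effective inputs.* Let $\mathcal K_k=\sum_{0\le i<L-k}M^i\operatorname{im}D$, with $\mathcal K_L=\{0\}$. For $k<L$, the space $\mathcal K_k$ contains $\operatorname{im}D$, $\mathcal K_{k+1}$ and $M\mathcal K_{k+1}$. Also $\dim\mathcal K_0\le rL<n$.

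Choose $O_k$ with orthonormal rows and kernel $\mathcal K_k$, with $O_L=I$. Put $M_k=O_kMO_{k+1}^\top$. Starting from $S_L=I$, define
$$S_k'=S_{k+1}+\varepsilon^{-2}O_{k+1}\Pi_k\Pi_k^\top O_{k+1}^\top,$$
$$S_k=M_kS_k'M_k^\top+O_k\big(I+\varepsilon^{-2}\Pi_k\Pi_k^\top\big)O_k^\top.$$
These matrices are $\mathcal F_{-1}$-measurable, and $S_k\ge I$ for all $k$. Lemma 4, with $\Pi=\Pi_k/\varepsilon$ and $S=S_k'$, gives
$$\det S_k\le\mu^2\det S_k'.\tag{17}$$

Write $\hat\psi_k=O_k\psi_k/\varepsilon$ and $\hat q_k=O_{k+1}q_k/\varepsilon$. The second equation of (16) gives $\hat\psi_k=Hg$, where
$$H=\big[M_k(S_k')^{1/2},\ \ O_k\Pi_k/\varepsilon,\ \ O_k\big],\qquad g=\big((S_k')^{-1/2}\hat q_k,\ h_k,\ \delta_k/\varepsilon\big).$$
Here $HH^\top=S_k$, and $H^\top(HH^\top)^{-1}H\le I$. Hence, whenever $\|\delta_k\|\le\varepsilon$,
$$\hat\psi_k^\top S_k^{-1}\hat\psi_k\le\hat q_k^\top(S_k')^{-1}\hat q_k+2.\tag{18}$$

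*Step 5: A supermartingale bound.* For $S>0$, let
$$\gamma_S(q)=(\det S)^{-1/2}\exp\big(-\tfrac n2\,q^\top S^{-1}q\big).$$
For a standard vector $\xi$ and a fixed matrix $Y$, convolution of Gaussian distributions gives
$$\mathbb E\,\gamma_S(q+Y\xi)=\gamma_{S+YY^\top}(q).\tag{19}$$

Let $\chi_k$ be the indicator that $\|\delta_j\|\le\varepsilon$ for all $j<k$, and put $\Phi_k=\chi_k\gamma_{S_k}(\hat\psi_k)$. The indicator $\chi_{k+1}$ is $\mathcal F_k$-measurable. Using first (16) and (19), and then (17) and (18), we obtain
$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]=\chi_{k+1}\gamma_{S_k'}(\hat q_k)\le e^n\mu\,\Phi_k.$$
Since $x(0)$ is standard and independent of $\mathcal F_{-1}$, identity (19) also gives
$$\mathbb E[\Phi_0\mid\mathcal F_{-1}]=\det(S_0+\varepsilon^{-2}I)^{-1/2}\le\varepsilon^{\,n-rL}.$$
Therefore $\mathbb E[\Phi_L\mid\mathcal F_{-1}]\le e^{3nL}\varepsilon^{n-rL}$ whenever $\mu\le e^{2n}$. By (14), $\Phi_L\ge e^{-2n}$ on $\mathcal E$. Markov's inequality proves (13). ∎

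**Corollary 2.** *Suppose that Assumptions 1 and 2 hold with $\rho\ge40$, and that $L=\lfloor\lambda/10\rfloor\ge1$. For every strategy, with probability at least $1-Ce^{-cn}$,*
$$\max_{0\le k\le L}\|z(k)\|\ge e^{-4}\rho^{L/14}.$$

**Proof.** We have $n-rL\ge0.9n$ and $L^2\le n/100$. The right side of (8) is thus at least
$$L\big(\tfrac{89}{90}\log\rho-3.37\big)-\tfrac{10}3.$$
Since $\log\rho\ge3.68$, the term in parentheses is at least $\frac1{14}\log\rho$. ∎

**Remark 2.** Corollary 2 bounds the peak, and not only the cost. Constraints $\|u(k)\|\le u_{\max}$ and $\|x(k)\|\le y_{\max}$, as in [7], are therefore violated with high probability by every strategy unless $u_{\max}^2+y_{\max}^2\ge e^{-8}\rho^{L/7}$.

## 6. Predictive Control Using Appended Online Data

The lower bound is matched by a small change to the scheme of [7]. Choose an integer $s$ in the range given in (3), and matrices $K\in\mathbb R^{m\times n}$ and $E\in\mathbb R^{m\times s}$.

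> **Algorithm 1** Predictive control using appended online data
>
> 1. Start the experiment at a fixed nonzero state. Apply $u=Kx$ for $n$ steps, and then $u=Kx+E\mathbf e_j$ for $j=1,\dots,r$.
> 2. Online, for $k=0,\dots,s-r-1$, apply $u(k)=Kx(k)+\|x(0)\|E\mathbf e_{r+k+1}$ and append the resulting sample to the data.
> 3. From $k=s-r$ onward, run the fixed-data scheme with the enlarged data.

For $s=r$, this is the fixed-data scheme itself. Its analysis needs a controllability estimate with no factor $\log n$ in the exponent.

**Lemma 5.** *Let $1\le s\le n$ and $\kappa\ge1$. Let*
$$\hat Z=[\hat A\ \hat B]=\hat Z_0+\Lambda^{1/2}\Gamma\in\mathbb R^{n\times(n+s)},$$
*where $\hat Z_0$ and $\Lambda\ge I$ are fixed and $\Gamma$ is standard. Outside an event of probability $e^{-n}$, the following holds whenever $\|\hat Z\|\le\kappa$. Every state $x$ of the system $x^+=\hat Ax+\hat Bv$ can be steered to zero in $N\le\lceil n/s\rceil+1$ steps, with all states and inputs bounded in norm by $C_\kappa^{n/s}\|x\|$. The constant $C_\kappa$ depends only on $\kappa$.*

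**Proof.** Regard the state space and the input space as orthogonal subspaces of $\mathbb R^{n+s}$. Let $\mathcal Q_0$ be the input space. We construct orthogonal subspaces $\mathcal Q_1,\mathcal Q_2,\dots$ of the state space, and write $\mathcal S_j=\mathcal Q_1+\dots+\mathcal Q_j$, with $\mathcal S_0=\{0\}$.

At stage $j\ge0$, put $q=\dim\mathcal Q_j$ and $d=n-\dim\mathcal S_j$. If $d=0$, stop and set $N=j$. Otherwise let $\Theta_j$ be the restriction of $\hat Z$ to $\mathcal Q_j$, followed by projection onto the orthogonal complement of $\mathcal S_j$ in the state space. There are two cases.

- If $d>q/2$, restrict $\Theta_j$ further to a subspace of dimension $\min(q,\lceil2d/3\rceil)$, chosen using only the earlier stages. Put $p_j=d$.
- If $d\le q/2$, keep $\Theta_j$ and put $p_j=q$.

In both cases let $\mathcal Q_{j+1}=\operatorname{im}\Theta_j$. By Lemma 1, conditionally on the earlier stages, $\Theta_j$ has independent Gaussian columns with covariance at least $I/n$. It has full rank almost surely. Let $\tau_j$ be its least positive singular value.

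*Dimensions.* A stage of the second kind is the last one. If a stage of the first kind reduces $q$, it leaves codimension $\lfloor d/3\rfloor\le\lceil2d/3\rceil/2$, so any further stage is of the second kind. Hence the stages of the first kind have $q=s$ and $p_j=n-js>s/2$. At most one further stage follows, and it has $p_j>s/3$. In particular, $N$ is almost surely constant and $N\le\lceil n/s\rceil+1$.

If there are $t$ stages of the first kind, the $i$th smallest of their values $p_j$ is at least $is/2$. Therefore
$$\prod_{j<N}\frac n{p_j}\le\frac{(2n/s)^t}{t!}\cdot\frac{3n}s\le e^{4n/s}.\tag{20}$$

*Singular values.* Transpose $\Theta_j$ in the second case. It is then a $p\times p'$ matrix with $p=p_j$, $p'\le p$ and $p'-1\le2p/3$. The image of a fixed unit vector is Gaussian with covariance at least $I/n$. So it has norm at most $2y$ with probability at most $(2y\sqrt{en/p})^p$.

For $0<y\le\kappa$, the unit sphere of $\mathbb R^{p'}$ has a $(y/\kappa)$-net with at most $2p'(3\kappa/y)^{p'-1}$ points [12, Proposition 2.1]. A union bound gives, conditionally on the earlier stages,
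$$\Pr\big[\tau_j\le y,\ \|\Theta_j\|\le\kappa\big]\le\big(C_1y\,(n/p_j)^{3/2}\big)^{p_j/3},$$
where $C_1\ge1$ depends only on $\kappa$.

Let $\zeta_j=\max\{1,(p_j/n)^{3/2}/(C_1\tau_j)\}$ if $\|\Theta_j\|\le\kappa$, and let $\zeta_j=1$ otherwise. Conditionally, $\Pr[\zeta_j>y]\le y^{-s/9}$ for $y\ge1$, so $\mathbb E\zeta_j^{s/18}\le2$. By Markov's inequality, $\prod_j\zeta_j\le(2^Ne^n)^{18/s}$ except with probability $e^{-n}$. Together with (20) and $N\le3n/s$, this shows that $\|\hat Z\|\le\kappa$ implies
$$\prod_{j<N}\tau_j^{-1}\le C_2^{n/s},\tag{21}$$
where $C_2$ depends only on $\kappa$.

*Steering.* Each $x\in\mathcal S_1$ equals $\hat Bv$ with $\|v\|\le\|x\|/\tau_0$. For $j\ge1$ and $x\in\mathcal S_{j+1}$, choose $x'\in\mathcal Q_j$ with $\|x'\|\le\|x\|/\tau_j$ and $x'':=x-\hat Ax'\in\mathcal S_j$. Since $\tau_j\le\kappa$, we have $\|x'\|+\|x''\|\le3\kappa\|x\|/\tau_j$. By induction, every $y\in\mathbb R^n$ can be written as
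$$y=\sum_{i<N}\hat A^i\hat Bv_i,\qquad\sum_i\|v_i\|\le(3\kappa)^N\Big(\prod_j\tau_j^{-1}\Big)\|y\|.$$
Take $y=-\hat A^Nx$ and apply $v_{N-1},\dots,v_0$ in this order. The state reaches zero, and all intermediate states have norm at most $\kappa^N(\|x\|+\sum_i\|v_i\|)$. The claim follows from (21). ∎

Besides Gaussian plants, we treat the deterministic class
$$\mathcal P(\rho)=\big\{(A,B):\ m=2n,\ \ \|[A\ B]\|\le4\rho,\ \ \sigma_n(B)\ge\rho/5\big\}.$$
If such a plant is known, then $u=-B^\dagger Ax$ reaches zero in one step, with $J\le401\|x(0)\|^2$ for all $n$ and $\rho$. For this class we use a random $K$, in the spirit of Heymann's use of feedback to make a system controllable from few inputs [6].

**Theorem 3.** *Let $\rho\ge1$, and consider either of the following cases.*

*(a) $[A\ B]/\rho$ is standard, $K=0$ and $E=[\mathbf e_1,\dots,\mathbf e_s]$.*

*(b) $(A,B)\in\mathcal P(\rho)$ is fixed and $[K\ E]/5$ is standard.*

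*With probability at least $1-2e^{-n}$, for every $x(0)\ne0$, problem (2) is feasible in step 3 of Algorithm 1 and*
$$J\le(C\rho)^{2(s-r+\lceil n/s\rceil)}\|x(0)\|^2.\tag{22}$$

**Proof.** Put $\hat Z=[A+BK,\ BE]/\rho$. It has the distribution required in Lemma 5, with $\Lambda=I$ in case (a) and $\Lambda=25BB^\top/\rho^2\ge I$ in case (b). By Lemma 2(i), in both cases $\|[K\ E]\|\le25$ and $\|\hat Z\|\le\kappa:=104$, except with probability $e^{-n}$.

The matrix $A+BK$ has a density, so the first $n$ states of the experiment span $\mathbb R^n$ almost surely. After step 2 we therefore have
$$\mathcal V=\{(x,Kx+Ev):x\in\mathbb R^n,\ v\in\mathbb R^s\}.$$
Multiply the $k$th state and input of the trajectory in Lemma 5 by $\rho^k$. This gives a trajectory of (1) in $\mathcal V$ that vanishes for $k>\lceil n/s\rceil$. Hence
$$W_{\mathcal V}(x)\le(C\rho)^{2\lceil n/s\rceil}\|x\|^2.$$

During step 2, $\|x(k+1)\|\le\kappa\rho(\|x(k)\|+\|x(0)\|)$. Thus $\|x(k)\|\le(2\kappa\rho)^k\|x(0)\|$ for $k\le s-r$, and the inputs of step 2 obey the same bound up to a constant. Lemma 3, applied from time $s-r$, gives (22). ∎

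The bounds combine into the following trade-off.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold with $\rho\ge40$, and let $\ell$ be given by (3).*

*(i) Every strategy has $J\ge\rho^{c\ell}$ with probability at least $1-Ce^{-c\ell}$.*

*(ii) Algorithm 1, with a minimizer $s$ of (3) and $K,E$ as in Theorem 3(a), has $J\le(C\rho)^{2\ell}$ with probability at least $1-Ce^{-cn}$.*

*(iii) If $r/\sqrt n\to\infty$, $n/r\to\infty$ and $\rho\to\infty$, then with probability tending to one every strategy has*
$$\log J\ge(2-o(1))\frac nr\log\rho.$$
*The fixed-data scheme, with the experiment of Algorithm 1, attains $\log J\le(2+o(1))\frac nr\log\rho$.*

**Proof.** For (i), we may assume that $\ell$ exceeds a large constant, since otherwise $C$ can be increased. If $\lambda\ge n/m$, the claim follows from (4) and Corollary 2. Otherwise $m<n$ and $\ell\le2n/m+2$. Every strategy has $J\ge W_{\mathbb R^{n+m}}(x(0))$. Corollary 1, applied to the experiment that samples all $n+m$ coordinate vectors, bounds this below by $\rho^{n/m-2}$ with probability at least $1-Ce^{-cn/m}$.

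Part (ii) follows from Theorem 3, because $\|x(0)\|\le3$ except with probability $e^{-n/2}$.

For (iii), take $L=\lfloor(1-\theta)n/r\rfloor$ with $0<\theta<1$. The right side of (8) is at least
$$L\Big(\log\rho-\frac6\theta-\frac{n}{\theta r^2}\log(11\rho)\Big).$$
Letting $\theta\to0$ sufficiently slowly proves the lower bound. The upper bound is (22) with $s=r$. ∎

**Corollary 3.** *Let $m=2n$ and $\rho\ge40$. For every strategy satisfying Assumption 1, there are $(A,B)\in\mathcal P(\rho)$ and $x(0)$ with $\|x(0)\|\le3$ such that $J\ge\rho^{c\ell}$ with probability at least $1-Ce^{-c\ell}$ over the seed. Conversely, on each plant in $\mathcal P(\rho)$, Algorithm 1 achieves $J\le(C\rho)^{2\ell}\|x(0)\|^2$ with probability at least $1-2e^{-n}$.*

**Proof.** By Lemma 2(i), an instance drawn under Assumption 2 has $(A,B)\in\mathcal P(\rho)$ and $\|x(0)\|\le3$, except with probability $3e^{-n/50}$. Averaging Theorem 4(i) over these instances gives the first claim. The second is Theorem 3(b). ∎

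**Remark 3.** Every plant in $\mathcal P(\rho)$ is cheap to control once it is known. The exponential cost in Corollary 3 is therefore due entirely to missing data. For fixed $\rho\geq40$, inequality (4) shows that a worst-case cost polynomial in $n$ requires $r=\Omega(n/\log n)$, and that a bounded one requires $r=\Omega(n)$.

## 7. Case Study

Table 1 evaluates the exponents for $n=m=400$. An entry $h$ means that Theorem 3 gives the cost bound $(C\rho)^{2h}\|x(0)\|^2$. The entries are computed from the formulas and are not simulation results.

**Table 1.** Cost exponents for $n=m=400$.

| Data length $T$ | 400 | 401 | 402 | 405 | 410 | 420 | 500 | 800 |
|---|---|---|---|---|---|---|---|---|
| Fixed data, $\lceil n/r\rceil$ | infeasible | 400 | 200 | 80 | 40 | 20 | 4 | 1 |
| Algorithm 1, $\ell$ | 40 | 39 | 38 | 35 | 30 | 20 | 4 | 1 |

The fixed-data scheme is already feasible at $T=401$, about half the length needed for identification. Its exponent is then 400, and Corollary 1 shows that a different experiment cannot remove this loss. Appending 19 online samples lowers the exponent to 39. From $T=n+\sqrt n=420$ onward, the two rows agree.

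## 8. Conclusion

For Gaussian plants with gain at least 40 and noise-free state data of length $n+r$, the logarithm of the best achievable cost has the order of $(\min(n/r,\sqrt n)+n/m)\log\rho$ when this exponent is large. The same trade-off holds in the worst case over the well-actuated class $\mathcal P(\rho)$. The scheme of [7] attains this order for $r\ge\sqrt n$, and it attains it for all $r$ once a few online samples are appended.

The leading constant is determined here only for $\sqrt n\ll r\ll n$ and $\rho\to\infty$. For $r=O(\sqrt n)$, the upper and lower exponents differ by a constant factor. Weakly unstable plants, noisy data and input-output data are not covered.
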